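\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand\rd{\mathrm{d}}
\newcommand\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Two Generic Probes Suffice for Approximate\\ KKL Output Prediction with a Controllable Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir computer forecasts a signal by feeding a memoryless function of its state back to its input. The theory of this loop, including its interpretation as a Kazantzis-Kravaris-Luenberger (KKL) output predictor, lets the readout see the whole state. A physical reservoir is seen through a few probes, and embedding arguments suggest that their number must grow with the dimension of the dynamics. We show that two are enough for approximate prediction. For every controllable single-input linear reservoir with $N\geq3$ states and almost every pair of linear probes, a smooth, time-invariant, memoryless feedback from the probes emulates any given scalar differential equation of order $N-2$, on a bounded set and to any accuracy in integral form. It follows that a nonlinear reservoir with a stable, controllable linearization, operated at small amplitude, can forecast the output of any attractor that $N-2$ specified KKL coordinates embed smoothly. After short-time averaging, the forecast meets any given tolerance over any given finite horizon, and on every later window it stays close to some output of the attractor. With one probe this fails for every stable, controllable linear reservoir with $N\geq4$. These are existence results: the readouts are highly oscillatory and are not obtained by least squares.
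\end{abstract}

\section{Introduction}

In \textit{reservoir computing (RC)}, a time series drives a fixed dynamical system, and only a static readout of that system is adapted to the task \cite{jaeger,maass02}. To produce a forecast, the time series is disconnected and the readout takes its place. Since the internal dynamics are never modified, the reservoir can be an optical, mechanical or electronic medium \cite{tanaka}. Such a medium may have a great many degrees of freedom, but few of them can be measured, and the size of the readout layer is a recognized hardware constraint \cite{kobi}.

Bizyaeva, Casta\~nos and Moreno \cite{bcm} recently explained reservoir forecasting through \textit{observer theory}. A contracting reservoir is a KKL observer \cite{kk,ap} for the plant that generates the data. If the readout reconstructs the plant output from the synchronized reservoir state, then the closed loop contains an internal model of the plant. They propose that this viewpoint should guide the choice and tuning of physical reservoirs. A first question in such a program is how much of the reservoir has to be measured. Their reconstruction condition gives a discouraging answer, since it generically needs at least as many probes as the dimension of a manifold contained in the attractor. One can compensate with filters or delay lines in the loop, but these are themselves a reservoir. We therefore keep the readout memoryless, so that all the dynamics in the loop belong to the medium.

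Our main finding is that the internal model does not have to be visible to the readout. For a finite-dimensional reservoir with one input and a controllable linearization, \emph{two} generic probes suffice, however large the reservoir is. Theorem~\ref{thm:emulation} shows that a linear reservoir with $N$ states can be made to follow, approximately, any scalar differential equation of order $N-2$. Theorem~\ref{thm:forecast} turns this into stable approximate forecasting by nonlinear reservoirs near a stable equilibrium, under an embedding assumption. That assumption holds for generic $n$-dimensional plants when $N\geq2n+3$ and the data are played slowly enough. Theorem~\ref{thm:one} shows that the number two cannot be lowered.

The mechanism is that a readout which oscillates rapidly as a function of a probe value produces a vibration whose frequency is the velocity of that probe. The average effect of the vibration therefore depends on an unmeasured quantity, and repeating the construction gives access to the entire state. This works only while the probe moves, so we spend two of the $N$ states on a self-sustained carrier oscillation. The signal that is fed back is then the forecast plus a high-frequency component, which is removed by averaging outside the loop.

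\subsection{Notation}
Norms are Euclidean unless marked, and $\|z\|_P^2=z^\top Pz$. The $i$th coordinate vector is $e_i$. Smooth means $C^\infty$. We write $L_f$ for differentiation along a vector field $f$, and $\phi_t$ for the flow of the plant. An \emph{attractor} is a compact set that is invariant in both time directions and asymptotically stable; it may be an entire compact manifold. We use the converse Lyapunov theorem \cite{wilson}: near an attractor of a smooth vector field there is a smooth function that vanishes on the attractor and, elsewhere, is positive with negative derivative along the field.

\section{Reservoirs and Probes}

\subsection{Reservoirs as output predictors}
Consider a smooth plant on an $n$-dimensional manifold,
\begin{equation}
\dot x=f(x),\qquad y=h(x)\in\R, \label{eq:plant}
\end{equation}
with an attractor $\mathcal X$, and a reservoir with $p$ probes,
\begin{equation}
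\dot r=g(r,u),\qquad w=Cr\in\R^p. \label{eq:reservoir}
\end{equation}
Here $r\in\R^N$ with $N\geq3$, the input $u$ is scalar, and $g$ is $C^1$ with $g(0,0)=0$. Its linearization is
\begin{equation}
\dot r=Ar+bu. \label{eq:linear}
\end{equation}
If $A$ is Hurwitz, as it is for a contracting reservoir, then \eqref{eq:linear} driven by $u=y$ synchronizes to $H(x(t))$, where $H$ solves the KKL equation
\begin{equation}
\frac{\partial H}{\partial x}(x)f(x)=AH(x)+bh(x). \label{eq:kkl}
\end{equation}
Forecasts are generated by the loop $u=\omega(Cr)$. For $C=I$, \cite[Prop.~III.1]{bcm} shows that this loop reproduces the plant exactly when the locally Lipschitz readout satisfies
\begin{equation}
\omega(CH(x))=h(x),\qquad x\in\mathcal X. \label{eq:exact}
\end{equation}

Condition \eqref{eq:exact} needs many probes. Suppose $\mathcal X$ contains a $k$-dimensional submanifold, and that at some point the restriction of $H$ to it is an immersion and the restriction of $h$ has nonzero differential. For $p<k$ and almost every $C$, the restriction of $(CH,h)$ is a submersion at that point. Hence no function $\omega$ satisfies \eqref{eq:exact}. Our readouts will not satisfy it either.

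\subsection{Two probes and the core}

\begin{assumption}[Reservoir and Probes]\label{ass:probes}
A. The pair $(A,b)$ is controllable.

B. We have $p=2$, the matrix $C\,[\,b\ \ Ab\,]$ is invertible, and the system has no zeros: the equations $(sI-A)r=bu$, $Cr=0$ have no complex solution $(s,r,u)$ with $r\neq0$.
\end{assumption}

By part A we may use controller coordinates throughout. In these coordinates $b=e_N$, and \eqref{eq:linear} reads
\begin{equation}
\dot r_i=r_{i+1}\quad(i<N),\qquad \Delta(\rd/\rd t)\,r_1=u, \label{eq:controller}
\end{equation}
where $\Delta$ is the characteristic polynomial of $A$. Part B then says that the last two columns of $C$ are independent and that the two polynomials $\sum_jC_{ij}s^{j-1}$ have no common root. It therefore holds for all $C$ outside a proper algebraic subset of $\R^{2\times N}$.

Put $m=N-2$. We call $z=\Pi r=(r_1,\dots,r_m)$ the \emph{core} of the state. An invertible recombination of the probes can be absorbed in the readout, so we may assume
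\[
w_1=c_1r=r_N+\ell_1z,\qquad w_2=c_2r=r_{N-1}+\ell_2z
\]
for some rows $\ell_1,\ell_2$. In particular $c_1b=1$ and $c_2b=0$. With $Sz=(z_2,\dots,z_m,0)$, system \eqref{eq:linear} becomes
\begin{equation}
\begin{aligned}
\dot z&=Sz+e_m(w_2-\ell_2z),\\
\dot w_2&=w_1+(\text{linear in }z,w_2),\\
\dot w_1&=u+(\text{linear in }z,w_1,w_2).
\end{aligned}\label{eq:normal}
\end{equation}

\subsection{Earlier work on readouts and output feedback}
The closest predecessor is the theorem of Maass, Joshi and Sontag \cite{mjs}. They show that a fixed feedback-linearizable circuit simulates any scalar differential equation of matching order exactly, using memoryless feedback from its \emph{full state}. Full access to the state is also assumed for the output predictors of \cite{janny,bcm}, for the assignment of transverse eigenvalues in \cite{saqib}, and for the continuous-time embedding and universality theorems of \cite{aor}. Designs with few measured nodes add memory to the readout, through time multiplexing \cite{appeltant} or delays \cite{duan}.

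In control terms, our loop is a static output feedback. Linear feedbacks of this kind are very limited \cite{syrmos}: with two probes they have two parameters. Brockett \cite{brockett} asked what can be gained from a time-varying gain, and fast periodic gains are known to help \cite{moreau}, as in vibrational control \cite{meerkov}. Those feedbacks use an external clock and aim at stabilization. We are not aware of an earlier result in which a time-invariant memoryless feedback, from a number of outputs independent of $N$, approximates arbitrary dynamics.

Several of our tools are classical. Lemma~\ref{lem:dither} is a version of Lie bracket averaging \cite{kurzweil,sussmann} in which a measurement replaces time; measurements also enter the phase of a dither in \cite{scheinker}. The successive enlargement of a class of feedbacks follows the saturation technique of \cite{jk}, the virtual probes below come from the structure algorithm \cite{silverman}, and the carrier is a smooth relative of self-oscillating relay modulation \cite{tsypkin}. The one-probe obstruction uses the identity behind the Popov criterion \cite{popov}.

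\section{Moving Probes Imitate State Feedback}

We allow the readout to depend also on an external signal $v\in\R^l$. For forecasting, $l=0$. A \emph{feedback} is a smooth function $k:\R^N\times\R^l\to\R$.

Fix a compact set $\mathcal Q\subset\R^N\times\R^l$. We say that $k'$ \emph{imitates} $k$ within $\delta$ if there is a smooth map $\Theta:\R^N\times\R^l\to\R^N$ such that, on $\mathcal Q$,
\begin{equation}
\begin{gathered}
\|\Theta-r\|\leq\delta,\qquad \|\partial_v\Theta\|\leq\delta,\\
\|\partial_r\Theta\,(Ar+bk')-(Ar+bk)\|\leq\delta .
\end{gathered}\label{eq:imitate}
\end{equation}
The last inequality is an approximate KKL equation between the two closed loops. For a set $\mathcal V$ of feedbacks, let $\overline{\mathcal V}$ consist of the feedbacks that, for every $\delta>0$, are imitated within $\delta$ by a member of $\mathcal V$.

Taking $\Theta=r$ shows that $\overline{\mathcal V}$ contains every feedback that is a uniform limit on $\mathcal Q$ of members of $\mathcal V$. Moreover,
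\begin{equation}
\overline{\overline{\mathcal V}}=\overline{\mathcal V}. \label{eq:transitive}
\end{equation}
Indeed, suppose $k'$ imitates $k$ within $\delta$ through $\Theta_1$, and $k''$ imitates $k'$ within $\delta'$ through $\Theta_2$. Put $\Theta=\Theta_1(\Theta_2(r,v),v)$ and keep $k',\Theta_1$ fixed. By the chain rule, as $\delta'\to0$, the quantities $\Theta$, $\partial_v\Theta$ and $\partial_r\Theta\,(Ar+bk'')$ converge uniformly on $\mathcal Q$ to $\Theta_1$, $\partial_v\Theta_1$ and $\partial_r\Theta_1(Ar+bk')$. Thus $k''$ imitates $k$ within $2\delta$ once $\delta'$ is small.

\begin{lemma}[Dither without a Clock]\label{lem:dither}
Let $\varphi$ be a row vector with $\varphi b=0$. Let $k,\mu,\sigma$ be feedbacks such that $\mu\sigma\,\varphi Ar=\mu$ on $\mathcal Q$. Then, for either choice of sign,
\[
k_\lambda=k+\sqrt\lambda\,\mu\,\bigl(\cos(\lambda\varphi r)\pm w_1\sin(\lambda\varphi r)\bigr)
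\]
imitates $k\pm\sigma\mu^2/2$ within $O(\lambda^{-1/2})$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
For an independent variable $\theta$, put
\[
U=\cos\theta\pm w_1\sin\theta,\qquad U_1=\sin\theta\mp w_1\cos\theta,
\]
so that $\partial_\theta U_1=U$. Let $\partial_b$ denote differentiation in $r$ along $b$. Since $\partial_bw_1=1$,
\[
-U\,\partial_b(\sigma\mu U_1)=-UU_1\,\partial_b(\sigma\mu)\pm\sigma\mu\,U\cos\theta .
\]
The mean of $UU_1$ over $\theta$ is $0$, and that of $U\cos\theta$ is $1/2$. Hence there is a smooth $U_2(r,v,\theta)$, periodic in $\theta$, with
\begin{equation}
-U\,\partial_b(\sigma\mu U_1)=\pm\sigma\mu/2+\partial_\theta U_2. \label{eq:U2}
\end{equation}
Define $\Theta=r-b\,\vartheta$, where
\[
\vartheta=\sigma\mu\,\bigl(\lambda^{-1/2}U_1+\lambda^{-1}U_2\bigr)\big|_{\theta=\lambda\varphi r}.
\]
Both $\vartheta$ and $\partial_v\vartheta$ are $O(\lambda^{-1/2})$ on $\mathcal Q$. Because $\varphi b=0$, the derivative of $\lambda\varphi r$ along $Ar+bk_\lambda$ is $\lambda\varphi Ar$. Using $\mu\sigma\,\varphi Ar=\mu$, the derivative of $\vartheta$ along this field is, on $\mathcal Q$,
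\[
\sqrt\lambda\,\mu U+\mu U\,\partial_b(\sigma\mu U_1)+\mu\,\partial_\theta U_2+O(\lambda^{-1/2}).
\]
By \eqref{eq:U2} this equals $k_\lambda-(k\pm\sigma\mu^2/2)+O(\lambda^{-1/2})$, which gives \eqref{eq:imitate}.
\end{proof}

The function $\sigma$ appears in the imitated feedback but not in the dither. Where $\mu\neq0$ it is the reciprocal of the velocity of $\varphi r$, which need not be measured. We now iterate this observation. Recall that $\dot w_2=c_2Ar$ for every input.

\begin{proposition}[Virtual Probes]\label{prop:virtual}
Let Assumption~\ref{ass:probes} hold, let $I\subset\R$ be open, and suppose that $c_2Ar\neq0$ on
\[
\mathcal Q_I=\{(r,v)\in\mathcal Q: w_2\in\operatorname{cl}I\}.
\]
Let $k=k_0(w,v)+k_1(r,v)$, where $k_0,k_1$ are smooth and $k_1$ vanishes for $w_2$ outside a compact subset of $I$. Then for every $\delta>0$ there is a smooth readout $\omega(w,v)$ that imitates $k$ within $\delta$.
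\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.} For $j\geq2$ define
\begin{equation}
c_{j+1}=c_jA-(c_jAb)\,c_1,\qquad w_{j+1}=c_{j+1}r. \label{eq:structure}
\end{equation}
Then $c_jb=0$ for all $j\geq2$. By \eqref{eq:structure}, the common kernel of all the $c_j$, $j\geq1$, is invariant under $A-bc_1A$. If it were nontrivial, its complexification would contain an eigenvector $r$ of this matrix. Then $(sI-A)r$ would be a multiple of $b$ for some $s$, with $Cr=0$, contrary to Assumption~\ref{ass:probes}.B. So the $c_j$ span the dual space.

If some $c_{j+1}$ depends linearly on its predecessors, evaluation at $b$ shows that it lies in the span of $c_2,\dots,c_j$. By \eqref{eq:structure}, all later rows then lie in that span too. Consequently $w_1,\dots,w_N$ are coordinates on $\R^N$.

Let $\mathcal I_j$ be the space of smooth functions of $(w_1,\dots,w_j,v)$ that vanish for $w_2$ outside some compact subset of $I$. The members of $k_0+\mathcal I_2$ are two-probe readouts, and $k\in k_0+\mathcal I_N$. By \eqref{eq:transitive} it suffices to prove
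\begin{equation}
k_0+\mathcal I_{j+1}\subset\overline{k_0+\mathcal I_j},\qquad 2\leq j<N. \label{eq:induction}
\end{equation}

\emph{Step 2: choice of phase.} If $j=2$, take $\varphi=c_2$. If $j>2$, take $\varphi=c_2+\beta c_j$, with $\beta\neq0$ so small that $\varphi Ar\neq0$ on the compact set $\mathcal Q_I$. In both cases $\varphi b=0$, and $\varphi r$ is a function of $w_2,\dots,w_j$. By \eqref{eq:structure}, $w_{j+1}$ is a linear combination of $w_1,\dots,w_j$ and $\varphi Ar$. Choose a smooth $\sigma$ equal to $1/(\varphi Ar)$ on $\mathcal Q_I$, and set
\[
\mathcal P_i=\mathcal I_j+\sigma\mathcal I_j+\dots+\sigma^i\mathcal I_j .
\]
Each $\mathcal P_i$ is a linear space that is closed under multiplication by smooth functions of $w_1,\dots,w_j$. Every $\mu\in\mathcal P_i$ satisfies the hypothesis of Lemma~\ref{lem:dither}, and the corresponding dither again belongs to $\mathcal P_i$.

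\emph{Step 3: polynomials in $\sigma$.} A member of $k_0+\mathcal P_{i+1}$ has the form $k'+\sigma\mu$ with $k'\in k_0+\mathcal P_i$ and $\mu\in\mathcal P_i$. Choose a smooth cutoff $\chi(w_2)$, compactly supported in $I$, with $\chi\mu=\mu$. Then $\mu_\pm=(\mu\pm\chi)/\sqrt2$ belong to $\mathcal P_i$, and
\[
k'+\sigma\mu=k'+\sigma\mu_+^2/2-\sigma\mu_-^2/2 .
\]
Lemma~\ref{lem:dither} replaces the last term by a dither in $\mathcal P_i$. A second application replaces the middle term. By \eqref{eq:transitive} and induction on $i$,
\[
k_0+\mathcal P_i\subset\overline{k_0+\mathcal I_j}\qquad\text{for all }i.
\]

\emph{Step 4: density.} Let $\mu\in\mathcal I_{j+1}$, and choose $\chi$ as above. By Step 2, the restriction of $\mu$ to $\mathcal Q_I$ is a continuous function of $(w_1,\dots,w_j,v,\sigma)$. It is therefore a uniform limit of polynomials in these variables. Multiplying them by $\chi$ gives members of $\bigcup_i\mathcal P_i$ that converge to $\mu$ uniformly on $\mathcal Q$, since all these functions vanish on $\mathcal Q\setminus\mathcal Q_I$. This proves \eqref{eq:induction}.
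\end{proof}

Proposition~\ref{prop:virtual} gives the readout the use of the whole state while $w_2$ passes through $I$ without stopping. Elsewhere the feedback has to make do with the two probes. A general target trajectory turns around at unpredictable values of $w_2$, so we next impose a motion whose turning points are known in advance.

\section{Emulating Dynamics from Two Probes}

The following planar oscillator serves as the carrier. It does not depend on the reservoir or on the target.

\begin{lemma}[Carrier]\label{lem:carrier}
There are a smooth, forward complete vector field $Z(\xi)=(Z_1(\xi),\xi_1)$ on $\R^2$, a compact set $\Gamma\ni0$, and numbers $q_0\in(0,1)$ and $0<\delta_0\leq\varrho$ with the following properties. Write $\mathcal O$ for the closed $2\varrho$-neighborhood of $\Gamma$, and $I_0=\{q:\bigl||q|-q_0\bigr|<\varrho\}$.

\noindent\textbf{A.} The curve $(\cos\tau,\sin\tau)$ is an asymptotically stable periodic orbit of $Z$, and its basin contains $\mathcal O$.

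\noindent\textbf{B.} If $\xi\in\mathcal O$ and $\xi_2\in\operatorname{cl}I_0$, then $|\xi_1|\geq\varrho$.

\noindent\textbf{C.} A $C^1$ curve with $\|\xi(0)\|\leq\delta_0$ stays within $\varrho$ of $\Gamma$ for as long as $\|\rd\xi/\rd\tau-Z(\xi)\|\leq\delta_0$.
\end{lemma}

\begin{proof}
Start with $Z_1=-\xi_2+(1-\|\xi\|^2)\xi_1$. Then
\[
\frac{\rd}{\rd\tau}\|\xi\|^2=2(1-\|\xi\|^2)\,\xi_1^2 .
\]
By LaSalle's principle, the unit circle is asymptotically stable and attracts every point except the origin, which is a hyperbolic source.

Add to $Z_1$ a small multiple of a bump function that is supported in $\{\|\xi\|<1/2\}$ and is nonzero at the origin. The source persists, and it is the only point whose forward orbit stays in a fixed small disc $D$ about the origin. The origin is no longer an equilibrium, so its orbit reaches $\partial D$. For a small perturbation, continuous dependence shows that $\partial D$ is still carried into the forward invariant set $\{\|\xi\|>1/2\}$, where the field is unchanged. Thus the origin lies in the basin of the circle.

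Let $\Gamma$ be the union of the forward orbit of the origin and the circle. Along this orbit $Z_1\neq0$ whenever $\xi_1=0$, so it meets the axis $\xi_1=0$ in countably many points. Choose $q_0\in(0,1)$ with $(0,\pm q_0)\notin\Gamma$. Compactness gives A and B for small $\varrho$.

For C, take a sublevel set of a smooth Lyapunov function for the circle, lying within $\varrho$ of the circle. It remains forward invariant under small disturbances. The orbit of the origin enters its interior in finite time, and continuous dependence covers the interval up to that time.
\end{proof}

Let $F:\R^m\times\R^l\to\R$ be continuous. The scalar equation $\zeta^{(m)}=F(\zeta,\dots,\zeta^{(m-1)},v)$ is equivalent to
\begin{equation}
\dot z=G(z,v):=Sz+e_mF(z,v). \label{eq:target}
\end{equation}
We can now state the main result. It does not require $A$ to be Hurwitz.

\begin{theorem}[Two-Probe Emulation]\label{thm:emulation}
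Let Assumption~\ref{ass:probes} hold. For every continuous $F$ and all $R,\varepsilon>0$, there are a smooth, compactly supported $\omega:\R^2\times\R^l\to\R$ and constants $\delta,M>0$ with the following property. Let $v$ be $C^1$ with $\|v\|,\|\dot v\|\leq R$, let $d$ be continuous with $\|d\|\leq\delta$, and let $r$ solve
\begin{equation}
\dot r=Ar+b\,\omega(Cr,v)+d,\qquad \|r(0)\|\leq R. \label{eq:loop}
\end{equation}
On any interval $[0,t_1]$, of any length, on which $z=\Pi r$ satisfies $\|z\|\leq R$, we have $\|r\|\leq M$ and
\begin{equation}
\Bigl\|z(t)-z(s)-\int_s^tG(z,v)\,\rd t'\Bigr\|\leq\varepsilon \label{eq:emulation}
\end{equation}
whenever $0\leq s\leq t\leq\min\{s+1,t_1\}$.
\end{theorem}

\begin{proof}
Choose a smooth, compactly supported $\kappa(z,v)$ within $\varepsilon/4$ of $F+\ell_2z$ on $\{\|z\|,\|v\|\leq R\}$. We will take $\delta\leq\varepsilon/4$. By the first equation of \eqref{eq:normal}, inequality \eqref{eq:emulation} then follows from
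\begin{equation}
\Bigl|\int_s^t(w_2-\kappa)\,\rd t'\Bigr|\leq\varepsilon/2. \label{eq:goal}
\end{equation}
We first achieve this with a state feedback that makes $w_2$ oscillate with mean $\kappa$, and then imitate that feedback.

\emph{Step 1: modulating the carrier.} Choose an odd smooth function $\psi$, compactly supported in $I_0$, with
\[
\frac1{2\pi}\int_0^{2\pi}\psi(\sin\tau)\sin\tau\,\rd\tau=1 .
\]
Fix an amplitude $a$ with $a\geq2\sup|\psi|\sup|\kappa|$ and $a\geq4\|C\|R/\delta_0$. For a frequency $\Omega\geq1$, define smooth functions of $(r,v)$ by
\[
\xi_2=\frac{w_2}a,\qquad J=1+\frac{\psi(\xi_2)\kappa}a,\qquad \xi_1=\frac{Jw_1}{a\Omega}.
\]
Then $1/2\leq J\leq3/2$, and $\|\xi\|\leq\delta_0/2$ when $\|r\|\leq R$. The set
\[
\mathcal Q=\{(r,v):\|z\|\leq R,\ \|v\|\leq R,\ \xi\in\mathcal O\}
\]
is compact. With $J'=\psi'(\xi_2)\kappa/a$, consider the feedback
\begin{equation}
k=a\Omega^2\left(\frac{Z_1(\xi)}{J^2}-\frac{J'\xi_1^2}{J^3}\right). \label{eq:k}
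\end{equation}

In Steps 1 and 2, dots denote derivatives along $\dot r=Ar+bk$, at points of $\mathcal Q$ and with $\|\dot v\|\leq R$. Implied constants do not depend on $\Omega$. By \eqref{eq:normal}, $w_2$, $\dot z$ and $\dot\kappa$ are $O(1)$, and $\dot w_1=k+O(\Omega)$. Hence
\begin{align*}
\dot\xi_2&=\Omega\xi_1/J+O(1),\\
\dot J&=\Omega J'\xi_1/J+O(1),\\
\dot\xi_1&=\frac{\dot J\xi_1}J+\frac{J\dot w_1}{a\Omega}=\Omega Z_1(\xi)/J+O(1).
\end{align*}
Thus
\begin{equation}
\dot\xi=(\Omega/J)\,Z(\xi)+O(1). \label{eq:xi}
\end{equation}
To leading order, $\kappa$ changes the speed of the carrier and leaves its path alone.

\emph{Step 2: the mean of $w_2$.} We have $J(w_2-\kappa)=E(\xi,\kappa)$, where
\[
E=a\xi_2+\kappa\bigl(\xi_2\psi(\xi_2)-1\bigr)-\kappa^2\psi(\xi_2)/a .
\]
For each constant $\kappa$, all three terms have mean zero on the unit circle. Let $Z^\tau$ be the flow of $Z$, and put
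\[
\Lambda(\xi,\kappa)=-\frac1{\tau_1}\int_0^{\tau_1}(\tau_1-\tau)\,E(Z^\tau\xi,\kappa)\,\rd\tau .
\]
Integration by parts gives
\[
\partial_\xi\Lambda\,Z=E-\frac1{\tau_1}\int_0^{\tau_1}E(Z^\tau\xi,\kappa)\,\rd\tau .
\]
The circle attracts $\mathcal O$ uniformly. We can therefore fix $\tau_1$, independently of $\Omega$, so that the last average has modulus at most $\varepsilon/16$ for $\xi\in\mathcal O$ and all values of $\kappa(z,v)$.

Set $Y=\Lambda(\xi,\kappa)/\Omega$, a smooth function of $(r,v)$. By \eqref{eq:xi} and $J\geq1/2$, $\dot Y$ differs from $w_2-\kappa$ by at most $\varepsilon/8+O(1/\Omega)$. Fix $\Omega$ so large that, on $\mathcal Q$,
\begin{equation}
\begin{gathered}
\|(J/\Omega)\dot\xi-Z(\xi)\|<\delta_0,\qquad |Y|<\varepsilon/8,\\
|\dot Y-(w_2-\kappa)|<\varepsilon/4 .
\end{gathered}\label{eq:strict}
\end{equation}
By Lemma~\ref{lem:carrier}.B and \eqref{eq:normal}, $|\dot w_2|\geq\frac23a\Omega\varrho-O(1)$ at points of $\mathcal Q$ with $\xi_2\in\operatorname{cl}I_0$. We take $\Omega$ large enough that this bound is positive as well.

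\emph{Step 3: passing to two probes.} For $\xi_2$ outside the support of $\psi$ we have $J=1$ and $J'=0$. There \eqref{eq:k} coincides with
\[
k_0(w)=a\Omega^2Z_1\bigl(w_1/(a\Omega),\,w_2/a\bigr).
\]
Proposition~\ref{prop:virtual} therefore applies with $I=aI_0$. For any $\delta_1>0$ it gives a readout $\omega(w,v)$ that imitates $k$ within $\delta_1$, through some map $\Theta$. A cutoff makes $\omega$ compactly supported without changing its values on $\mathcal Q$. Choose $0<\delta\leq\varepsilon/4$ with $\delta\max_{\mathcal Q}\|\partial_r\Theta\|\leq\delta_1$.

Let $r$ solve \eqref{eq:loop}, and put $\tilde r=\Theta(r,v)$. While $(r,v)\in\mathcal Q$, \eqref{eq:imitate} gives
\[
\|\tilde r-r\|\leq\delta_1,\qquad
\Bigl\|\frac{\rd\tilde r}{\rd t}-Ar-bk(r,v)\Bigr\|\leq(2+R)\delta_1 .
\]
The inequalities \eqref{eq:strict} are strict on a compact set, and the smooth functions $\xi,Y$ do not depend on $\delta_1$. So we can fix $\delta_1$ such that $\tilde\xi=\xi(\tilde r,v)$ and $\tilde Y=Y(\tilde r,v)$ satisfy $\|\tilde\xi-\xi\|\leq\delta_0/2$ and
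\begin{equation}
\begin{gathered}
\Bigl\|\frac J\Omega\frac{\rd\tilde\xi}{\rd t}-Z(\tilde\xi)\Bigr\|\leq\delta_0,\qquad|\tilde Y|\leq\frac\varepsilon8,\\
\Bigl|\frac{\rd\tilde Y}{\rd t}-(w_2-\kappa)\Bigr|\leq\frac\varepsilon4
\end{gathered}\label{eq:actual}
\end{equation}
while $(r,v)\in\mathcal Q$. Quantities without a tilde are evaluated at $(r,v)$.

\emph{Step 4: the solution stays in $\mathcal Q$.} Initially $\|\xi\|\leq\delta_0/2$, so $(r,v)\in\mathcal Q$ and $\|\tilde\xi\|\leq\delta_0$. Change time by $\rd\tau=(\Omega/J)\,\rd t$. By \eqref{eq:actual} and Lemma~\ref{lem:carrier}.C, $\tilde\xi$ remains within $\varrho$ of $\Gamma$ for as long as $(r,v)\in\mathcal Q$. Then $\xi$ remains within $3\varrho/2$ of $\Gamma$ and cannot reach the boundary of $\mathcal O$. Hence $(r,v)\in\mathcal Q$ on all of $[0,t_1]$, and we may take $M=\max_{\mathcal Q}\|r\|$. Integrating the last inequality of \eqref{eq:actual} and using the bound on $\tilde Y$ proves \eqref{eq:goal}.
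\end{proof}

For linear reservoirs, Theorem~\ref{thm:emulation} is an approximate form of the universality theorem of \cite{mjs}, with two measurements in place of $N$ and at the cost of two states. The emulated equation may depend on all $N-2$ core variables, although for any given probe reading these variables can take arbitrary values.

\section{Forecasting from Two Probes}

To forecast, we choose a target \eqref{eq:target} that contains a stable copy of the plant. This requires the core to hold enough information. It puts no further condition on the probes.

\begin{assumption}[Core Embedding]\label{ass:embedding}
The matrix $A$ is Hurwitz, and \eqref{eq:kkl} has a $C^3$ solution $H$ near $\mathcal X$. The map $\Pi H$ is injective on $\mathcal X$ and has injective differential at each point of $\mathcal X$.
\end{assumption}

The next proposition collects two routine constructions, a high-gain argument and a nearest-point extension.

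\begin{proposition}[A Stable Model in the Core]\label{prop:core}
Let $(A,b)$ be controllable, with $A$ Hurwitz.

\noindent\textbf{A.} Suppose that $(h,L_fh,\dots,L_f^{m-1}h)$ is injective on $\mathcal X$, with injective differential there. Then Assumption~\ref{ass:embedding} holds for the slowed plant $\dot x=f(x)/\alpha$, for all large $\alpha$.

\noindent\textbf{B.} Under Assumption~\ref{ass:embedding}, there is a globally Lipschitz $F:\R^m\to\R$ such that $\Pi H(\phi_t(x))$ solves \eqref{eq:target} for every $x\in\mathcal X$, and $\mathcal M=\Pi H(\mathcal X)$ is asymptotically stable for \eqref{eq:target}.
\end{proposition}

\begin{proof}
A. Cut off $f$ and $h$ away from $\mathcal X$ so that they are compactly supported. The KKL equation for the slowed plant is solved by
\[
H(x)=\int_0^\infty e^{As}b\,h(\phi_{-s/\alpha}(x))\,\rd s .
\]
The derivatives of $\phi_t$ up to order $N$ grow at most exponentially in $|t|$. Hence $H$ is $C^N$ for large $\alpha$, and dominated convergence gives $H_1\to h/\Delta(0)$ in $C^N$ near $\mathcal X$. By \eqref{eq:controller}, $H_i=\alpha^{1-i}L_f^{i-1}H_1$. After a diagonal rescaling, $\Pi H$ thus converges in $C^1$ to the map in the hypothesis. Being an injective immersion on a compact set is a $C^1$-open condition.

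B. The map $\Pi H$ embeds a neighborhood of $\mathcal X$ as a $C^3$ submanifold $\mathcal S\subset\R^m$. Choose a row $L$ such that $A_0=S+e_mL$ is Hurwitz, and a positive definite $P$ with $A_0^\top P+PA_0=-I$. Near $\mathcal M$, the nearest-point projection $\pi$ onto $\mathcal S$ in the $P$-norm is $C^2$. Define $\hat x$ by $\Pi H(\hat x)=\pi(z)$, put $z^\perp=z-\pi(z)$, and set
\[
F(z)=H_{m+1}(\hat x)+Lz^\perp
\]
near $\mathcal M$. Extend $F$ by a cutoff. The first $m$ rows of \eqref{eq:kkl} give
\[
G(z)=\frac{\partial(\Pi H)}{\partial x}(\hat x)f(\hat x)+A_0z^\perp .
\]
This proves the first claim. The first term on the right and the velocity of $\pi(z)$ are tangent to $\mathcal S$, hence $P$-orthogonal to $z^\perp$. Therefore $\frac{\rd}{\rd t}\|z^\perp\|_P^2=-\|z^\perp\|^2$. If $V$ is a smooth Lyapunov function for $\mathcal X$, then
\[
\frac{\rd}{\rd t}V(\hat x)=L_fV(\hat x)+O(\|z^\perp\|).
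\]
For large $\beta$, the function $V(\hat x)+\beta\|z^\perp\|_P$ vanishes on $\mathcal M$, and elsewhere near $\mathcal M$ it is positive and strictly decreasing along solutions.
\end{proof}

The hypothesis of part A is strong differential observability of order $m$. On a compact manifold it holds for generic $(f,h)$ when $m\geq2n+1$ \cite{takens}, that is, when $N\geq2n+3$. Slowing the plant amounts to playing the data slowly, or to speeding up the reservoir. The factor $\alpha$ does not depend on the accuracy or the horizon of the forecast.

We now return to the nonlinear reservoir \eqref{eq:reservoir} and operate it in the usual way. It starts from $r(-\tau)=0$ and is driven by $u=\gamma h(\phi_t(x_0))$ until $t=0$, where $\gamma>0$ is an input gain. From then on, $u=\omega(Cr)$. The forecast is a short-time average of the signal in the loop,
\begin{equation}
\hat y(t)=\frac1\gamma\int K(s)\,u(t+s)\,\rd s, \label{eq:forecast}
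\end{equation}
where $K$ is a probability density. This average is not fed back.

\begin{theorem}[Two-Probe Output Predictor]\label{thm:forecast}
Let Assumptions~\ref{ass:probes} and~\ref{ass:embedding} hold. For all $T,\varepsilon>0$ there are a gain $\gamma>0$, a time $\tau_0$, a smooth readout $\omega:\R^2\to\R$ and a smooth density $K$ supported in $[0,\varepsilon]$ such that the following hold for every $x_0\in\mathcal X$ and every $\tau\geq\tau_0$.

\noindent\textbf{A.} We have $|\hat y(t)-h(\phi_t(x_0))|\leq\varepsilon$ for $0\leq t\leq T$.

\noindent\textbf{B.} The reservoir state is bounded on $[0,\infty)$, and for every $s\geq0$ there is $x_s\in\mathcal X$ with
\[
|\hat y(s+t)-h(\phi_t(x_s))|\leq\varepsilon,\qquad 0\leq t\leq T .
\]

\noindent\textbf{C.} Both statements persist when a continuous disturbance, bounded by a sufficiently small positive constant, is added to the reservoir equation.
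\end{theorem}

\begin{proof}
We work with the rescaled variables $r/\gamma$ and $u/\gamma$, again denoted by $r$ and $u$. They satisfy
\begin{equation}
\dot r=Ar+bu+d, \label{eq:scaled}
\end{equation}
where $d=\gamma^{-1}g(\gamma r,\gamma u)-Ar-bu$ tends to zero with $\gamma$, uniformly for bounded $(r,u)$.

\emph{Step 1: it is enough to control the core.} Choose $K$ supported in $[0,\min\{\varepsilon,1\}]$ and so narrow that averaging with $K$ changes each output of $\mathcal X$ by at most $\varepsilon/2$. Let $\bar r=H(x(t))$ and $y=h(x(t))$ along a trajectory in $\mathcal X$. Eliminating $r_2,\dots,r_N$ from \eqref{eq:scaled} gives, in the sense of distributions,
\[
u-y=\Delta(\rd/\rd t)(r_1-\bar r_1)+\sum_iP_i(\rd/\rd t)\,d_i,
\]
with polynomials $P_i$ that depend only on $A$. Average this identity with $K$ and move the derivatives onto $K$. We obtain $\eta>0$ such that $|\hat y(t)-y(t)|\leq\varepsilon$ whenever $|r_1-\bar r_1|\leq\eta$ and $\|d\|\leq\eta$ on $[t,t+1]$.

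\emph{Step 2: the closed loop.} Take $F$ from Proposition~\ref{prop:core}.B, and let $L_G$ be a Lipschitz constant of $G$. Choose $\rho_1\in(0,1)$ with $\rho_1e^{L_G(T+1)}\leq\eta/2$. By asymptotic stability, there are $\rho_2\in(0,\rho_1)$ and $T'\geq T+1$ with the following property: solutions of \eqref{eq:target} that start within $\rho_2$ of $\mathcal M$ stay within $\rho_1/2$ of it, and are within $\rho_2/2$ of it at time $T'$.

Apply Theorem~\ref{thm:emulation} with $R=\max_{\mathcal X}\|H\|+2$ and a tolerance $\varepsilon_1$ satisfying
\[
(T'+1)\,\varepsilon_1e^{L_GT'}\leq\rho_2/2 .
\]
This gives a readout $\omega_1$ and constants $M$ and $\delta$, and we may assume $\delta\leq\eta$. In the original variables we use the readout $\omega(w)=\gamma\,\omega_1(w/\gamma)$.

Suppose that $\|r(0)-H(x_0)\|\leq\rho_2$ and $\|d\|\leq\delta$. As long as $\|z\|\leq R$, \eqref{eq:emulation} and Gronwall's inequality show that, on any interval $[s,s+T']$, the core stays within $\rho_2/2$ of the solution of \eqref{eq:target} through $z(s)$. By induction on $j$, $z(jT')$ lies within $\rho_2$ of $\mathcal M$, and $z$ lies within $\rho_1$ of $\mathcal M$ at intermediate times. In particular $\|z\|$ never reaches $R$. These estimates, and the bound $\|r\|\leq M$, therefore hold for all time.

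For $s\geq0$, choose $x_s\in\mathcal X$ with $\|z(s)-\Pi H(x_s)\|\leq\rho_1$, using the given $x_0$ when $s=0$. Then, for $0\leq t\leq T+1$,
\[
\|z(s+t)-\Pi H(\phi_t(x_s))\|\leq\rho_2/2+\eta/2\leq\eta .
\]
Step 1 now gives A and B.

\emph{Step 3: choice of $\gamma$ and $\tau_0$.} It remains to secure the two suppositions of Step 2. Take $\gamma$ so small that $\|d\|\leq\delta/2$ for $\|r\|\leq M+1$ and $|u|\leq\sup|\omega_1|$. Up to the first time at which $\|r\|=M+1$, Step 2 applies and gives $\|r\|\leq M$, so there is no such time.

During the driven phase, $\bar e=r-H(x)$ satisfies $\dot{\bar e}=A\bar e+d$ and $\|\bar e(-\tau)\|\leq R$. Hence
\[
\|\bar e(t)\|\leq C_A\bigl(Re^{-c_A(t+\tau)}+\sup_{[-\tau,t]}\|d\|\bigr)
\]
with $C_A,c_A>0$ depending only on $A$. For small $\gamma$, the same first-exit argument keeps $r$ in a fixed ball, on which $d$ is as small as we wish. Thus $\|\bar e(0)\|\leq\rho_2/2$ for small $\gamma$ and all large $\tau$. Both suppositions hold with a margin, which also absorbs the disturbance in C.
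\end{proof}

Theorem~\ref{thm:forecast} separates two roles that coincide in \cite{bcm}. An approximate internal model of the plant is still present, in the core. However, the readout no longer decodes it, and \eqref{eq:exact} may have no solution at all. Part B says that the model is also stable in a practical sense: after the forecast has lost track of the true trajectory, it continues to resemble outputs of the attractor. Since small readout errors can be included in $d$, $\omega$ may be replaced by any smooth function that is sufficiently close to it, uniformly on a large enough disc. A polynomial in the two probes is one example.

\section{Why One Probe Is Not Enough}

With a single probe, the product $u\dot w=\omega(w)\dot w$ is an exact derivative. This constrains the spectrum of every sustained signal, and high-frequency dither can push the constraint in only one direction.

\begin{theorem}[One-Probe Obstruction]\label{thm:one}
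Let $A$ be Hurwitz, let $(A,b)$ be controllable, and let $c\neq0$ be a row vector. There is $\nu_0$ such that for every frequency $\nu_1>\nu_0$ there are $T,\varepsilon>0$ with the following property. Take any locally Lipschitz $\omega:\R\to\R$, any solution of
\[
\dot r=Ar+bu,\qquad u=\omega(cr)
\]
that is bounded on $[0,\infty)$, any $\gamma>0$, and any probability density $K$ supported in $[0,\varepsilon]$. Then on some window of length $T$, the signal \eqref{eq:forecast} is not uniformly within $\varepsilon$ of any translate of $\sin\nu_1t$.
\end{theorem}

\begin{proof}
By linearity we may take $\gamma=1$. Let $W(s)=c(sI-A)^{-1}b$, and put
\[
Q(\nu)=\operatorname{Re}\bigl[i\nu W(i\nu)\bigr].
\]
This is a bounded, even, rational function. If it vanished identically, $W$ would be real on the imaginary axis, so that $W(s)=W(-s)$. Then $W$ would have no poles and would be zero, which contradicts controllability and $c\neq0$. After changing the sign of $Q$ if necessary, there is $\nu_0>0$ with $Q(\nu)>0$ for $|\nu|>\nu_0$.

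Consider a bounded solution. Along a sequence of times, its empirical measures converge to an invariant probability measure on its limit set. Under this measure $r$ and $u$ are bounded stationary processes on $\R$, and $r(t)=\int_0^\infty e^{As}b\,u(t-s)\,\rd s$. Let $\Sigma$ be the finite measure defined by
\[
\mathbb E[u(0)u(t)]=\int e^{i\nu t}\,\rd\Sigma(\nu).
\]
The transfer function from $u$ to $\dot w=c\dot r$ is $sW(s)$. Since $u\dot w$ is the time derivative of a bounded stationary process,
\begin{equation}
\int Q\,\rd\Sigma=\pm\mathbb E[u\dot w]=0. \label{eq:popov}
\end{equation}

Suppose the theorem fails for some $\nu_1>\nu_0$. Then there are counterexamples for $T=j$ and $\varepsilon=1/j$, with kernels $K_j$ and measures $\Sigma_j$. Fix $t\geq0$. On each interval of length $j-t$, the mean over $s$ of $\hat y(s)\hat y(s+t)$ is $\frac12\cos\nu_1t+O(1/j)$. The stationary correlation of $\hat y$ is a limit of such time averages, and its spectral measure is $|\widehat K_j|^2\Sigma_j$. By L\'evy's continuity theorem, these measures converge weakly to the measure with mass $1/4$ at each of $\pm\nu_1$.

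Let $\chi:\R\to[0,1]$ be continuous and compactly supported, with $\chi=1$ on $[-\nu_1,\nu_1]$. Since $K_j$ is supported in $[0,1/j]$, we have $\widehat K_j\to1$ uniformly on the support of $\chi$. Also $(1-\chi)Q\geq0$. Therefore
\[
\int Q\,\rd\Sigma_j\geq\int\chi Q\,\rd\Sigma_j\longrightarrow\tfrac12Q(\nu_1)>0,
\]
which contradicts \eqref{eq:popov}.
\end{proof}

For $N\geq4$, the plant $\dot x=\nu_1$ on the circle, with $h(x)=\sin x$, satisfies Assumption~\ref{ass:embedding}, because $(H_1,H_2)$ traces an ellipse. Hence Theorem~\ref{thm:forecast} is false with one probe, for every stable, controllable linear reservoir with $N\geq4$ and every placement of the probe. The obstruction concerns signals at their given speed. We make no claim about what one probe can do after the data have been slowed down.

\section{Discussion}

We determined how many probes a memoryless readout needs in order to turn a controllable reservoir into an approximate output predictor for every plant embedded in its core. Two generic probes suffice, and for linear reservoirs one does not. The number of states must still be large enough to hold the plant, as the internal model principle suggests, but the number of measurements need not grow with it. For nonlinear reservoirs, the construction uses only the linearization at an equilibrium and a small input gain.

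The saving in sensors is paid for in bandwidth and precision. Our readouts contain nested oscillations, and we give no bound on their amplitude or on the noise level they tolerate, beyond the fact that it is positive. They are built from models of the plant and the reservoir, and they are not obtained by regressing the output on the probes. Theorem~\ref{thm:forecast}.B also does not identify which invariant statistics of a chaotic plant are seen in the long run. Three questions follow: how the necessary precision decreases as probes are added, whether such readouts can be found by training with the loop closed, and whether the result extends to media described by partial differential equations.

\end{document}
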